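\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\g{\gamma}
\def\G{\Gamma}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\eps{\varepsilon}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Characterization of Monotone Path Attribution Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attribution methods explain a prediction by dividing it among the input features, and axioms are a common way of choosing between them. Lundstrom, Huang, and Razaviyayn showed that completeness, linearity, sensitivity(b), and non-decreasing positivity characterize the ensembles of monotone path methods. Their proof is a reduction to Friedman's representation theorem for cost sharing. This paper revisits that result: 1) We give a direct proof of about one page, which uses no cost-sharing result. A single inequality, obtained from the Bernstein polynomial of a best-path function, yields the ensemble through the Hahn--Banach and Riesz theorems. 2) We show that paths must be allowed to be Lipschitz, as in cost sharing, because the statement fails for piecewise smooth paths. 3) We recover the extension to non-$C^1$ networks, and Friedman's theorem itself, as consequences.
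\end{abstract}

\section{Introduction}

The output of a deep neural network says little about which inputs were responsible for it. Baseline attribution methods compare the input with a reference point and split the change in output among the features. A prominent example is Integrated Gradients (IG) \citep{sundararajan2017}, a version of the Aumann--Shapley method \citep{aumann1974} that integrates each partial derivative along the segment from the baseline to the input. Other curves give other \textit{path methods}.

\citet{sundararajan2017} asserted that a few natural axioms leave no choice but a path method. \citet{lundstrom2022} gave a counterexample for monotone paths and repaired the assertion with a further axiom, \textit{non-decreasing positivity} (NDP). Their main result, their Theorem 2, identifies the methods that satisfy the enlarged list with the averages of monotone path methods. The hard step is to produce one probability measure on paths that serves for all models. They take this step from \citet{friedman2004}.

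\noindent\textbf{Contributions.} We prove the characterization directly. The idea is to hand a different model to each feature, and to show that the sum of the resulting attributions is at most what the best single path would give. This inequality is exactly what the Hahn--Banach theorem needs to produce the measure. The argument replaces both the reduction of \citet{lundstrom2022} and the theorem they reduce to, and it is about as long as the reduction alone. It applies to every vector space of $C^1$ models that contains the polynomials.

We also settle the class of paths for which the statement is true, and we derive the non-$C^1$ extension and the cost-sharing theorem. The main proof, in Appendix~\ref{app:main}, depends on none of this additional material.

\section{Background}

\subsection{Attribution Methods and Path Ensembles}

We use the notation of \citet{lundstrom2022}. The box with opposite corners $a,b\in\R^n$ is written $[a,b]$. Models are real functions on a fixed box $[a,b]$ with nonempty interior, and $\F$ is a vector space of models. We write $\partial_iF$ for a partial derivative and $e_i$ for a coordinate vector.

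\begin{definition}[Baseline Attribution Method]
A baseline attribution method (BAM) on $\F$ assigns a vector $A(x,x',F)\in\R^n$ to each input $x\in[a,b]$, baseline $x'\in[a,b]$, and model $F\in\F$.
\end{definition}

\begin{definition}[Monotone Path Method]\label{def:path}
A monotone path from $x'$ to $x$ is a Lipschitz curve $\g:[0,1]\to[a,b]$ with $\g(0)=x'$, $\g(1)=x$, and each $\g_i$ monotone. These paths form the space $\G^m(x,x')$, with the uniform metric. The attribution along $\g$ is
\begin{equation}\label{eq:path}
A_i^\g(x,x',F)=\int_0^1\partial_iF(\g(t))\,\g_i'(t)\,dt,
\end{equation}
where the integrand is read as $0$ whenever $\g_i'(t)=0$.
\end{definition}

\begin{definition}[Ensemble]
A BAM $A$ is an ensemble of monotone path methods if for each pair $x,x'$ there is a Borel probability measure $\mu^{x,x'}$ on $\G^m(x,x')$ such that
\begin{equation}\label{eq:ensemble}
A(x,x',F)=\int A^\g(x,x',F)\,d\mu^{x,x'}(\g)\qquad\text{for all }F\in\F.
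\end{equation}
\end{definition}

Each axiom and theorem below can be read at a single pair $x,x'$, and we prove the theorems one pair at a time. We therefore write $A(F)$, $A^\g(F)$, and $\mu$.

\subsection{Which methods satisfy the axioms?}

Call $F$ \textit{non-decreasing from $x'$ to $x$} if $F\circ\g$ is non-decreasing for all $\g\in\G^m(x,x')$. For $F,G\in\F$ and $\alpha,\beta\in\R$, the four axioms are:
\begin{enumerate}
\item \textit{Completeness}: $\sum_iA_i(F)=F(x)-F(x')$.
\item \textit{Linearity}: $A(\alpha F+\beta G)=\alpha A(F)+\beta A(G)$.
\item \textit{Sensitivity(b)}: $A_i(F)=0$ when $\partial_iF\equiv0$.
\item \textit{NDP}: $A(F)\geq0$ componentwise when $F$ is non-decreasing from $x'$ to $x$.
\end{enumerate}

The first answer came from cost sharing. There the domain is $[0,b]$ with $b>0$, the baseline is $0$, and the models form the cone $\F^0$ of non-decreasing $C^1$ functions that vanish at $0$.

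\begin{theorem}[{\citealp[Thm 1]{friedman2004}}]\label{thm:friedman}
A method $A(x,0,\cdot):\F^0\to\R^n_+$ is additive and satisfies completeness and sensitivity(b) if and only if it is an ensemble of monotone path methods.
\end{theorem}

\citet{lundstrom2022} show that a BAM with the four axioms ignores the model outside $[x,x']$. They then build a cost-sharing method from it, apply Theorem~\ref{thm:friedman}, and carry the measure back. The later treatment of \citet{lundstrom2023} quotes the result. We do not assume Theorem~\ref{thm:friedman}.

Several related results are known. \citet{haimanko2000} represents partially symmetric values of nonatomic games as random path values. \citet{friedman1999} write each cost share as an integral of marginal cost against a measure. For integer demands, the path representation is due to \citet{wang1999}, and \citet{moulin2003} generalize it using network flows. The continuous counterpart of splitting a flow into paths is the decomposition theorem of \citet{smirnov1994}. For multilinear models, \citet{sun2011} obtain a characterization by random orders.

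\subsection{Sources of the Technique}

Our argument works with potentials, which are dual to flows. This point of view is established in optimal control. There, smooth subsolutions of a Hamilton--Jacobi equation and convex duality are used to compare measure-valued trajectories with ordinary ones \citep{vinter1978,fleming1989,vinter1993}; see also \citet{bernard2008} on superposition. Obtaining a probability measure from a functional dominated by a maximum is a standard device in Choquet theory \citep{phelps2001}. The properties of Bernstein polynomials that we use are classical \citep{lorentz1953}. Our contribution is to apply these ideas directly to the axioms, by means of inequality~\eqref{eq:key} below.

\section{Remarks on the Original Statement}

\subsection{On the Function Class}

\citet{lundstrom2022} state their theorem for the $C^1$ deep learning models, a class they do not define formally. Their networks may have arbitrary analytic layers, and they apply the theorem to polynomials when proving their Theorem 3. \citet{lundstrom2023} state it for real-analytic models. We allow any vector space lying between the polynomials and $C^1([a,b])$, which covers both versions as well as the full space $C^1([a,b])$.

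\subsection{On the Path Definition}

Paths in cost sharing are continuous and monotone, and \eqref{eq:path} is then a Stieltjes integral. Such a curve has finite length, and traversing it at constant speed makes it Lipschitz without changing the integral. Definition~\ref{def:path} thus describes the paths that Theorem~\ref{thm:friedman} supplies to the original proof. The definition in \citet{lundstrom2022}, however, asks for piecewise smooth curves. Taken literally, it would give the following statement.

\begin{claim}\label{claim:smooth}
Every BAM on $C^1$ models that satisfies the four axioms is an ensemble of piecewise $C^1$ monotone path methods.
\end{claim}

Claim~\ref{claim:smooth} is false, even for polynomial models in two variables. A single path with a dense set of corners is a counterexample; see Appendix~\ref{app:counter}. The characterization must therefore be read with the cost-sharing notion of path. The axioms mean the same thing under either definition.

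\section{Establishing the Characterization with a Best-Path Inequality}

We now state the main result.

\begin{theorem}[{Characterization with NDP; \citealp[Thm 2]{lundstrom2022}}]\label{thm:main}
Let $\F\subseteq C^1([a,b])$ be a vector space containing the polynomials, and let $A$ be a BAM on $\F$. The following are equivalent:
\begin{enumerate}
\item $A$ satisfies completeness, linearity, sensitivity(b), and NDP.
\item $A$ is an ensemble of monotone path methods.
\end{enumerate}
\end{theorem}

We outline the argument for $x\geq x'$; the complete proof is in Appendix~\ref{app:main}. The goal is to show that for any $n$ models $F_1,\dots,F_n\in\F$,
\begin{equation}\label{eq:key}
\sum_{i=1}^nA_i(F_i)\;\leq\;\sup_{\g\in\G}\,\sum_{i=1}^nA_i^\g(F_i),
\end{equation}
where $\G$ is a fixed compact set of monotone paths. Reward a step in direction $i$ with the increment of $F_i$, and let $V(y)$ be the best total reward on the way from $x'$ to $y$. Any route can be extended by one more step, so $V-F_i$ is non-decreasing in $y_i$. If $V$ belonged to $\F$, the axioms would give $A_i(F_i)\leq A_i(V)$ and $\sum_iA_i(V)=V(x)$, and hence \eqref{eq:key}. We use a Bernstein polynomial of $V$ in its place. This polynomial lies in $\F$, agrees with $V$ at $x'$ and $x$, and has partial derivatives that are averages of difference quotients of $V$. The Hahn--Banach and Riesz theorems then turn \eqref{eq:key} into the measure $\mu$.

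The proof never constructs a flow, so there is none to decompose. It needs no locality lemma for $A$ and no regularity of $V$, not even continuity.

\subsection{Non-$C^1$ Models and Cost Sharing}

\citet[Thm 3]{lundstrom2022} extend the representation to networks built from analytic and max layers, provided that almost every path meets the complement of a region of analyticity in a null set. These networks are Lipschitz, so the following statement includes that extension.

\begin{theorem}[Extension to Lipschitz Models]\label{thm:lip}
Let $F$ be Lipschitz, and let $A$ satisfy the four axioms on a vector space containing $F$ and the polynomials. Let $\mu$ be any probability measure for which \eqref{eq:ensemble} holds on the polynomials. Suppose that the restriction of $F$ to $[x,x']$ is $C^1$ on a relatively open set $D$, and that for $\mu$-almost every $\g$ the set $\{t:\g(t)\notin D,\ \g'(t)\neq0\}$ is Lebesgue null. Then $A(F)=\int A^\g(F)\,d\mu(\g)$.
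\end{theorem}

The proof, in Appendix~\ref{app:lip}, condenses their method of one-sided polynomial approximation. Appendix~\ref{app:friedman} derives Theorem~\ref{thm:friedman} from Theorem~\ref{thm:main}, which reverses the original dependence.

\section{Summary}

We proved that the four axioms characterize ensembles of monotone path methods, using one best-path inequality and textbook functional analysis. We showed that piecewise smooth paths are too few for the characterization to hold. Finally, we obtained the extension to Lipschitz models and the cost-sharing theorem as consequences.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $x,x'$. After reordering the coordinates and making an invertible affine substitution in each, we may assume that
\[
x'=0,\qquad x=e_1+\dots+e_d,\qquad K:=[x,x']=[0,1]^d\times\{0\}^{n-d}
\]
for some $0\leq d\leq n$. This only relabels the models, and it preserves polynomials, monotone paths, the integrals \eqref{eq:path}, and the axioms. A model is now non-decreasing from $x'$ to $x$ exactly when it is non-decreasing in each $y_i$ on $K$. For $i>d$ this condition is vacuous. Let $\G$ be the set of $n$-Lipschitz paths in $\G^m(x,0)$.

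The first lemma is essentially Lemma 4 of \citet{lundstrom2022}, and we include its proof.

\begin{lemma}\label{lem:compare}
Let $A$ satisfy the four axioms on a vector space containing the polynomials. If $F,G$ are Lipschitz models in this space and $G-F$ is non-decreasing in $y_i$ on $K$, then $A_i(F)\leq A_i(G)$.
\end{lemma}

\begin{proof}
Let $L$ be a Lipschitz constant of $G-F$, and let $H=L\sum_{j\neq i}y_j$. Then $G-F+H$ is non-decreasing in every coordinate on $K$, so $A_i(G-F+H)\geq0$ by NDP. Sensitivity(b) gives $A_i(H)=0$, and linearity finishes the proof.
\end{proof}

The second lemma does not involve $A$.

\begin{lemma}\label{lem:potential}
Given $F_1,\dots,F_n\in C^1([a,b])$ and $\eps>0$, there is a polynomial $G$ such that $G-F_i$ is non-decreasing in $y_i$ on $K$ for each $i$, and
\[
G(x)-G(0)\leq\sup_{\g\in\G}\sum_iA_i^\g(F_i)+d\eps.
\]
\end{lemma}

\begin{proof}
A \textit{staircase} to $y\in K$ is a finite sequence of steps $z\to z+he_i$, with $h>0$, leading from $0$ to $y$. Give such a step the reward $F_i(z+he_i)-F_i(z)$, and let $V(y)$ be the supremum of the total reward over all staircases to $y$. It is finite, because the $F_i$ are Lipschitz and staircases have length at most $d$. Clearly $V(0)=0$. A staircase to $x$, traversed at constant speed, is a path $\g\in\G$ with total reward $\sum_iA_i^\g(F_i)$. Hence $V(x)\leq\sup_{\g\in\G}\sum_iA_i^\g(F_i)$. Appending a step to a staircase shows that
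\begin{equation}\label{eq:step}
V(z+he_i)-V(z)\geq F_i(z+he_i)-F_i(z)\qquad\text{for } z,\ z+he_i\in K,\ h>0.
\end{equation}

Write $B_{N,k}(s)=\binom Nk s^k(1-s)^{N-k}$, taken to be $0$ unless $0\leq k\leq N$. Identifying $K$ with $[0,1]^d$, form the Bernstein polynomial
\[
P(y)=\sum_{k\in\{0,\dots,N\}^d}V(k/N)\prod_{j=1}^dB_{N,k_j}(y_j).
\]
It satisfies $P(0)=V(0)$ and $P(x)=V(x)$. Fix $i\leq d$ and $y\in K$. Let $Z$ be a random point of $K$ with independent coordinates, where $NZ_i\sim\mathrm{Bin}(N-1,y_i)$ and $NZ_j\sim\mathrm{Bin}(N,y_j)$ for $j\neq i$. The identity $B_{N,k}'=N(B_{N-1,k-1}-B_{N-1,k})$, followed by \eqref{eq:step}, gives
\begin{align*}
\partial_iP(y)&=N\,\E\big[V(Z+e_i/N)-V(Z)\big]\\
&\geq N\,\E\big[F_i(Z+e_i/N)-F_i(Z)\big]
=\E\int_0^1\partial_iF_i(Z+se_i/N)\,ds.
\end{align*}
The binomial mean and variance give $\E\|Z-y\|^2\leq d/N$. Since $\partial_iF_i$ is bounded and uniformly continuous, Chebyshev's inequality shows that the last expression tends to $\partial_iF_i(y)$ as $N\to\infty$, uniformly in $y\in K$.

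For large $N$ we therefore have $\partial_iP\geq\partial_iF_i-\eps$ on $K$ for all $i\leq d$. The polynomial $G=P+\eps(y_1+\dots+y_d)$ has the required monotonicity, and $G(x)-G(0)=V(x)+d\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
$2)\Rightarrow1)$: Each $A^\g$ is linear and satisfies sensitivity(b). It is complete because $\sum_iA_i^\g(F)=\int_0^1(F\circ\g)'\,dt$ and $F\circ\g$ is Lipschitz. If $F$ is non-decreasing from $0$ to $x$, then $\partial_iF\geq0$ on $K$ and $\g_i'\geq0$ for $i\leq d$, while $\g_i'=0$ for $i>d$. This gives NDP. All four axioms survive averaging over $\g$.

$1)\Rightarrow2)$: Given $F_1,\dots,F_n\in\F$ and $\eps>0$, take $G$ from Lemma~\ref{lem:potential}. By Lemma~\ref{lem:compare} and completeness,
\[
\sum_iA_i(F_i)\leq\sum_iA_i(G)=G(x)-G(0)\leq\sup_{\g\in\G}\sum_iA_i^\g(F_i)+d\eps.
\]
Letting $\eps\to0$ proves \eqref{eq:key}.

The set $\G$ is closed, bounded, and equicontinuous, so it is compact by the Arzel\`a--Ascoli theorem. Each map $\g\mapsto A_i^\g(F)$ is continuous on $\G$, being the uniform limit as $m\to\infty$ of the continuous maps
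\begin{equation}\label{eq:sums}
\g\mapsto\sum_{k=1}^m\partial_iF\big(\g(\tfrac km)\big)\big[\g_i(\tfrac km)-\g_i(\tfrac{k-1}m)\big].
\end{equation}
Indeed, the error is at most the modulus of continuity of $\partial_iF$ at $n/m$.

The functions $\varphi(\g)=\sum_iA_i^\g(F_i)$, with $F_1,\dots,F_n\in\F$, thus form a subspace of $C(\G)$. On this subspace set
\[
\Lambda(\varphi)=\sum_iA_i(F_i).
\]
If two tuples give the same $\varphi$, then \eqref{eq:key}, applied to their difference in both orders, shows that they give the same value. So $\Lambda$ is well defined and linear, and \eqref{eq:key} says that $\Lambda(\varphi)\leq\max\varphi$.

The maximum is a sublinear functional. By the Hahn--Banach theorem, $\Lambda$ extends linearly to $C(\G)$ with the same bound. Applying the bound to $\pm\varphi$ gives $\min\varphi\leq\Lambda(\varphi)\leq\max\varphi$, so $\Lambda$ is positive and $\Lambda(1)=1$. By the Riesz representation theorem, such a functional is integration against a Borel probability measure $\mu$ on $\G$. Taking $F_i=F$ and $F_j=0$ for $j\neq i$, we obtain
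\[
A_i(F)=\int_\G A_i^\g(F)\,d\mu(\g)\qquad\text{for every } F\in\F \text{ and every } i.\qedhere
\]
\end{proof}

\section{Counterexample to Claim~\ref{claim:smooth}}\label{app:counter}

Take the domain $[0,1]^2$, with $x'=(0,0)$ and $x=(1,1)$. Enumerate the rationals in $(0,1)$ as $q_1,q_2,\dots$, and let
\[
h(s)=c\sum_{k\geq1}2^{-k}\max(s-q_k,0),
\]
with $c>0$ chosen so that $h(1)=1$. This function is convex, non-decreasing, and Lipschitz, and it has a corner at every $q_k$. Let $A$ be the attribution along $t\mapsto(t,h(t))$ at this pair, and IG at all other pairs. It satisfies the four axioms.

Suppose that $A$ is represented on the polynomials by a probability measure $\mu$ on piecewise $C^1$ monotone paths. Every polynomial $p$ equals $\partial_1F$ for a polynomial $F$, so
\[
\int_0^1p(t,h(t))\,dt=\int\!\!\int_0^1p(\g(t))\,\g_1'(t)\,dt\,d\mu(\g).
\]
By uniform approximation, this holds for all continuous $p$. For $p(y)=|y_2-h(y_1)|$ the left side is $0$, so the inner integral on the right vanishes for some piecewise $C^1$ monotone path $\g$. Since $\g_1$ is not constant, there is an open interval on which $\g$ is $C^1$ and $\g_1'>0$. On this interval $\g_2=h\circ\g_1$. Thus $h=\g_2\circ\g_1^{-1}$ is $C^1$ on an open interval, which contradicts the density of its corners.

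\section{Proof of Theorem~\ref{thm:lip}}\label{app:lip}

\begin{proof}
Use the coordinates of Appendix~\ref{app:main}. For $i>d$, comparing $F$ with $0$ in both orders in Lemma~\ref{lem:compare} gives $A_i(F)=0=A_i^\g(F)$. Now fix $i\leq d$, and define a probability measure $\nu$ on $K$ by
\[
\int g\,d\nu=\int\!\!\int_0^1g(\g(t))\,\g_i'(t)\,dt\,d\mu(\g).
\]
The inner integral is Borel in $\g$ for continuous $g$, as a pointwise limit of sums like \eqref{eq:sums}, and hence for bounded Borel $g$ by the monotone class theorem. The hypothesis gives $\nu(K\setminus D)=0$.

Let $L$ be a Lipschitz constant of $F$. Put $f=\partial_iF$ on $D$ and $f=L$ on $K\setminus D$. The functions
\[
g_k(y)=\sup_{z\in K}\big(f(z)-k\|y-z\|\big)
\]
are continuous and satisfy $-L\leq f\leq g_k\leq L$. They converge to $f$ on $D$, because $f$ is bounded and is continuous at each point of $D$. By the Weierstrass theorem, there are polynomials $P_k$ with $g_k\leq\partial_iP_k\leq g_k+1/k$ on $K$.

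Along any segment of $K$ in direction $e_i$, the function $F$ is Lipschitz, and its derivative is at most $f$ wherever it exists. So $P_k-F$ is non-decreasing in $y_i$ on $K$. Lemma~\ref{lem:compare} and dominated convergence give
\[
A_i(F)\leq A_i(P_k)=\int\partial_iP_k\,d\nu\;\longrightarrow\;\int_D\partial_iF\,d\nu=\int A_i^\g(F)\,d\mu(\g).
\]
The same argument for $-F$ gives the opposite inequality.
\end{proof}

\section{Proof of Theorem~\ref{thm:friedman} from Theorem~\ref{thm:main}}\label{app:friedman}

\begin{proof}
Ensembles have the stated properties by Theorem~\ref{thm:main}. Conversely, let $A$ have these properties, and fix $x$. For $F\in\F^0$, the map $t\mapsto A(tF)$ is additive and non-negative on $[0,\infty)$, hence linear. Any $F\in C^1([0,b])$ can be written as
\[
F=F(0)+\big(F-F(0)+\ell\big)-\ell,\qquad \ell(y)=\sum_j\|\partial_jF\|_\infty\,y_j,
\]
where both $F-F(0)+\ell$ and $\ell$ lie in $\F^0$. So $A$ extends to a linear map on $C^1([0,b])$ that vanishes on constants. The same formula shows that the extension satisfies completeness and sensitivity(b).

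To check NDP, let
\[
\Phi(y)=\Big(1+\sum_ky_k\Big)\sum_j\max(y_j-x_j,0)^2+\sum_{j:\,x_j=0}y_j.
\]
Then $\Phi\in\F^0$ and $\Phi(x)=0$, so non-negativity and completeness force $A(\Phi)=0$. Moreover, $\partial_i\Phi>0$ outside $[0,x]$, and $\partial_i\Phi>0$ everywhere if $x_i=0$. If $F$ is non-decreasing from $0$ to $x$, it follows that $\partial_i\Phi>0$ on the compact set $\{\partial_iF\leq-\eps\}$, for each $i$ and each $\eps>0$. Hence $F-F(0)+\eps\sum_jy_j+C\Phi\in\F^0$ for large $C$, and so $A(F)+\eps A(\sum_jy_j)\geq0$. Letting $\eps\to0$ gives NDP, and Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
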